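# A Shorter Proof of the Safe Termination Theorem in Conversational Case-Based Reasoning

Claude

*Autonomous unpublished manuscript*

## Abstract

A recommender system can safely stop asking questions once no further answers could change the cases it retrieves. McSherry characterized when this happens, for similarity measures that are positively weighted sums in which only an exact match earns full similarity on an attribute. We give a shorter proof of his theorem, with ties allowed and no additional assumptions. The similarity of a case, as a function of the answers still to come, has a single peak and is determined by that peak. This observation gives both directions of the theorem at once. When the triangle inequality holds, it also gives a short proof of his exact test for case dominance.

## 1 Introduction

A system for *conversational* case-based reasoning (CCBR) learns what its user wants one question at a time [Aha *et al.*, 2001], and must decide when it has learned enough. McSherry [2003, Theorem 4] settled this question for product recommendation, with similarity given by a positively weighted sum in which only exact matches score fully. Stopping is safe exactly when the currently best cases agree on all attributes not yet asked about, and each of them *dominates* every case that is not currently best.

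His proof rests on a lemma that transfers ties and dominance between cases. It then treats sufficiency, the necessity of the first condition, and the necessity of the second in three separate arguments. The criteria were put to further use in [McSherry, 2005], but we know of no simpler proof than the original.

Related questions arise in utility elicitation by minimax regret [Boutilier *et al.*, 2006] and in nearest-neighbor classification with incomplete data [Karlaš *et al.*, 2020]. For additive scores with finitely many possible answers, Siddappa *et al.* [2026, Proposition 1] give a short proof of an exact test for one class to win however the missing answers are filled in. Their test concerns a unique winner, whereas McSherry's theorem also determines when a tie is permanent.

Our approach is to represent each case by one function, its *profile*, and to compare whole profiles. The ingredients have precedents. Identifying a point with its distance function is classical [Kuratowski, 1935]. Up to sign, profiles have the form of the distance functions used in additively weighted Voronoi diagrams [Karavelas and Yvinec, 2002]. The point at which a profile peaks is the query completed with the case's own values, which McSherry uses to build counterexamples. What we add is the observation that his two conditions describe the profiles directly, so that the transfer lemma and the three arguments reduce to one equivalence.

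Section 2 sets out the model and introduces profiles. Section 3 derives McSherry's dominance criteria. Section 4 proves the termination theorem, using only Section 2. Section 5 compares the proofs, and Section 6 concludes.

## 2 CCBR and Similarity Profiles

We work in the model of [McSherry, 2003]. The case library is finite and non-empty, and each case $C$ has a value $\pi_a(C)$ for every attribute $a$ in a finite set $A$. A query $Q$ gives preferred values $\pi_a(Q)$ for a subset $A_Q$ of the attributes. A *completion* of $Q$ keeps these values and assigns to each *remaining* attribute $a \in A - A_Q$ an arbitrary value from its domain.

### 2.1 Similarity Measures

Cases are scored by

$$Sim(C,Q) = \sum_{a \in A_Q} w_a\, sim_a(\pi_a(C), \pi_a(Q)),$$

where $w_a > 0$, $0 \le sim_a(u,v) \le 1$, and $sim_a(u,v) = 1$ exactly when $u = v$. Positivity of the weights is tacit in the original paper, and Section 5 shows that the theorem can fail with a zero weight. Symmetry of $sim_a$ is not assumed.

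The measure is *regular* if each $d_a = 1 - sim_a$ obeys the triangle inequality $d_a(u,t) \le d_a(u,v) + d_a(v,t)$. We assume regularity only where we say so.

### 2.2 What Does it Mean to Stop Safely?

**Definition 1** *The retrieval set $rs(Q)$ consists of the cases that maximize $Sim(C,Q)$. Termination at $Q$ is safe if $rs(Q^+) = rs(Q)$ for every completion $Q^+$ of $Q$.*

**Definition 2** *A case $C_1$ dominates a case $C_2$ with respect to $Q$ if $C_1$ scores strictly higher than $C_2$ on $Q$ and on every completion of $Q$.*

### 2.3 Profiles

Fix an incomplete query $Q$. Let $X$ be the set of all assignments of values to the remaining attributes. We write $Q_x$ for the completion given by $x \in X$, and $x_C \in X$ for the remaining values of a case $C$. Put

$$W = \sum_{a \in A - A_Q} w_a, \qquad d(y,x) = \sum_{a \in A - A_Q} w_a\,\bigl(1 - sim_a(y_a, x_a)\bigr).$$

**Definition 3** *The profile of a case $C$ is the function on $X$ given by*

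$$p_C(x) = Sim(C,Q) - d(x_C, x). \tag{1}$$

Expanding the sums gives $p_C(x) = Sim(C,Q_x) - W$. As $W$ is the same for all cases, the profiles at $x$ rank the cases exactly as $Q_x$ does.

**Proposition 1** *The profile of $C$ has a unique maximum, its peak, with position $x_C$ and height $Sim(C,Q)$. Two profiles are equal if and only if their peaks have the same position and height.*

**Proof** The term $d(x_C,x)$ is zero at $x = x_C$ and positive elsewhere, which gives the first claim. Thus a profile determines its peak, and (1) recovers the profile from the peak. □

## 3 Recognizing Dominated Cases

For a regular measure, one profile lies below another everywhere as soon as it does so at its own peak. This is the criterion called DC3 in [McSherry, 2003, Theorem 3]. Its counterpart for additively weighted Voronoi diagrams is that a site is hidden when its disc lies inside another.

**Theorem 1 (McSherry)** *For a regular measure, $C_1$ dominates $C_2$ with respect to $Q$ exactly when*

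$$d(x_{C_1}, x_{C_2}) < Sim(C_1,Q) - Sim(C_2,Q). \tag{2}$$

**Proof** Inequality (2) says that $p_{C_2} < p_{C_1}$ at $x_{C_2}$, so it is necessary. If it holds, then its right-hand side $\Delta$ is positive, and for every $x$ the triangle inequality, summed over the remaining attributes, gives

$$p_{C_1}(x) - p_{C_2}(x) = \Delta - \bigl[d(x_{C_1},x) - d(x_{C_2},x)\bigr] \ge \Delta - d(x_{C_1},x_{C_2}) > 0. \qquad \square$$

Without regularity, a remaining attribute $a$ contributes at most $w_a$ to the bracket, and contributes nothing if the two cases agree on it. Dominance therefore follows if $\Delta$ exceeds the total weight of the remaining attributes on which they differ, and in particular if $\Delta > W$. These are McSherry's sufficient criteria DC2 and DC1.

## 4 Stopping the Dialogue Safely

We come to the main theorem [McSherry, 2003, Theorem 4], which does not require regularity.

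**Theorem 2 (McSherry)** *For any similarity measure as in Section 2.1, termination at $Q$ is safe if and only if:*

*(a) the cases in $rs(Q)$ agree on every remaining attribute, and*

*(b) each case in $rs(Q)$ dominates each case outside $rs(Q)$.*

**Proof** Safety means that, at every $x$, the highest profiles are exactly those of the cases in $rs(Q)$. Equivalently,

(a′) the profiles of the cases in $rs(Q)$ are all equal, and

(b′) each lies strictly above the profile of each case outside $rs(Q)$, at every $x$.

The peaks of the cases in $rs(Q)$ have equal heights, so by Proposition 1, (a′) says that they have equal positions, which is (a). Cases in $rs(Q)$ already score strictly higher on $Q$ than the others, so by Definition 2, (b′) is (b). □

For regular measures, McSherry's linear-time test can now be written as one condition on each case.

**Corollary 1** *Let the measure be regular, and choose any $T \in rs(Q)$. Termination at $Q$ is safe if and only if every case $C$ satisfies*

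$$x_C = x_T \quad \text{or} \quad d(x_T,x_C) < Sim(T,Q) - Sim(C,Q).$$

**Proof** For $C \in rs(Q)$ the second alternative is impossible, so the condition on these cases is (a). For $C \notin rs(Q)$ the first alternative implies the second, which by Theorem 1 says that $T$ dominates $C$. Given (a), all cases in $rs(Q)$ have the profile of $T$, so the condition on the other cases is (b). □

## 5 Comparison of the Proofs

Both treatments start by splitting similarity into an elicited part and a remaining part. Table 1 lists what each needs after that.

| Result | [McSherry, 2003] | This paper |
|---|---|---|
| Safe termination | A two-part transfer lemma, then three implications, two of them by contraposition | Uniqueness of the peak, then one chain of equivalences |
| Exact dominance test (regular measures) | A lemma, then a chain of inequalities for each direction | Evaluation at the peak, and one use of the triangle inequality |

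Table 1. Steps required by the two treatments.

The original proof is already elementary, and the saving is in length and in the number of separate arguments. Apart from unfolding definitions, our proof of Theorem 2 has a single step: tied cases with different remaining values have different profiles. The next result shows that this fact is equivalent to the theorem, so the proof relies on nothing stronger than it has to.

**Proposition 2** *Allow arbitrary real weights and arbitrary real-valued functions $sim_a$, and fix $Q$. The equivalence in Theorem 2 holds for every case library if and only if the functions $d(y,\cdot)$, for $y \in X$, are pairwise distinct.*

**Proof** The identity $p_C(x) = Sim(C,Q_x) - W$ needs no assumptions. If the functions are distinct, then by (1) two cases in $rs(Q)$ have equal profiles exactly when they have equal remaining values. This is the only use made of Proposition 1 in the proof of Theorem 2.

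If instead $d(y,\cdot) = d(z,\cdot)$ with $y \ne z$, take a library of two cases that agree on $A_Q$ and have remaining values $y$ and $z$. They tie on $Q$ and on every completion, so termination is safe although (a) fails. □

In particular, Theorem 2 fails for some library if a remaining attribute with at least two values is given weight zero.

## 6 Conclusions

With positive weights and full similarity reserved for exact matches, the profile of a case is determined by its peak. The position of the peak records the remaining values of the case, and the height records its current similarity. McSherry's termination conditions then say that the retrieved cases share one profile and that this profile lies strictly above all the others, which is a restatement of safety. The triangle inequality is needed only to make dominance easy to test, by reducing the comparison of two profiles to a single point.
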